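# Balanced Crossover and Tight Run-Time Bounds for Tournament Algorithms on Onemax with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyse an evolutionary algorithm built from complementary crossover, binary tournaments and voting. Given a bound $\sigma^2$ on the variance of independent, identically distributed additive noise, it solves onemax with high probability in $O(n+\sigma^2\log n)$ function evaluations. The best earlier bound we know for an evolutionary algorithm is $O((n+\sigma^2)\log n)$. For Gaussian noise with $\sigma\le 2^{\sqrt n}$, the new bound has optimal order among algorithms that see only the winners of binary tournaments.

For this class of algorithms and Gaussian noise we also find two optimal leading constants. If $\sigma^2=o(n/\log n)$, finding the optimum with high probability takes $(2+o(1))n$ evaluations. If $\sigma^2=\omega(n/\log n)$, reducing the expected number of wrong bits to a constant $\delta\le1$ takes $(4\pi+o(1))\sigma^2\log n$ evaluations.

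**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory

**Keywords:** Run-time analysis; balanced crossover; voting; noisy optimisation; lower bounds.

## 1. INTRODUCTION

This paper asks how quickly an evolutionary algorithm (EA) can solve onemax in noise when it uses fitness only to decide which of two strings survives. Two things hide the contribution of a single site in such a tournament. One is the evaluation noise, of variance $\sigma^2$. The other is the rest of the string, which under uniform crossover contributes a variance of order $n$. We show that a suitable crossover removes almost all of the second.

Gießen and Kötzing [9] showed that populations help mutation-based EAs to tolerate small amounts of noise. Prügel-Bennett, Rowe and Shapiro [18] reached Gaussian noise of variance $n$ with their paired-crossover EA (PCEA). They proved a bound of $O(n\log^2 n)$ evaluations, both with this noise and without noise. Friedrich et al. [7] obtained polynomial bounds for the compact genetic algorithm under Gaussian noise of polynomial variance. Rowe and Aishwaryaprajna [19] then showed that a majority vote among the winners of tournaments between random strings needs only $O((n+\sigma^2)\log n)$ evaluations. This is the best bound for an EA of which we are aware; see also [1, 2]. Without noise, $O(n)$ evaluations are known to suffice [5].

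Related questions arise in statistics. When fitness values themselves may be used, classical weighing designs [12] give $O(n+\sigma^2\log n)$ evaluations under Gaussian noise, but they require arithmetic on those values. Bounds for non-adaptive recovery of sparse binary vectors are given in [14, 17]. The principle of re-centring one-bit measurements on a current estimate, which our crossover implements, appears in the work of Baraniuk et al. [3] and of Kipnis and Duchi [13]. The latter also identify the factor $\pi/2$ that is lost by observing only signs.

We make three contributions. The first is a new relative of the PCEA which needs $O(n+\sigma^2\log n)$ evaluations for any independent, identically distributed additive noise with a known variance bound $\sigma^2$ (theorem 4). Its run time is thus linear up to $\sigma^2=n/\log n$, and improves on the order of the voting bound whenever $\sigma^2=o(n)$. It combines the complementary children of [18], the voting of [19] and a balanced mask of the kind used in Eshelman's half-uniform crossover [6]. A set of control sites tells it where to put the voting threshold.

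The second contribution is to determine the best that tournament algorithms can do under Gaussian noise.

- For $\sigma\le2^{\sqrt n}$ the order $n+\sigma^2\log n$ is optimal (theorem 7).
- For $\sigma^2=o(n/\log n)$ the optimal cost is $(2+o(1))n$ evaluations, the same as without noise (theorems 6 and 7). To attain this constant we add an initialisation based on coin weighing.
- For $\sigma^2=\omega(n/\log n)$, which includes the case $\sigma^2=n$ of [18], our EA needs $(4\pi+o(1))\sigma^2\log n$ evaluations to bring the expected number of wrong bits down to a constant $\delta\le1$. For this criterion the constant $4\pi$ is optimal (theorem 8).

The third contribution concerns the unmodified PCEA. With a population of size $c\sqrt{n+\sigma^2}\log n$, for a large constant $c$, it needs $O(\sqrt n+\sigma\log n)$ generations in expectation, outside an event of small probability (theorem 9). This contains both run-time theorems of [18]. It also proves the upper half of the conjecture made there that $\Theta(\sqrt n)$ generations are needed without noise.

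Section 2 gives our tools and the algorithm. Section 3 analyses one generation on onemax. Section 4 proves the run-time bounds and the lower bounds, and section 5 describes what remains open.

## 2. BACKGROUND MATERIAL

An evaluation of $\mathbf X\in\{0,1\}^n$ returns the number of sites at which $\mathbf X$ agrees with an unknown optimum $\mathbf X^*$, plus a noise term $\eta$. Except in theorem 5, the noise terms of different evaluations are independent and identically distributed. We write $\xi=\eta-\eta'$ for the difference of two of them, and say that the noise has *width* $\sigma$ if

$$\mathbb P(|\xi|\le2\sigma)\ge\tfrac12 .$$

By Chebyshev's inequality, noise of variance at most $\sigma^2$ has width $\sigma$. The definition also admits noise with no finite moments. Our algorithms are given $\sigma$.

A *tournament* evaluates two strings afresh and reports only the winner, with ties settled by a fair coin. It costs two evaluations. A *tournament algorithm* may choose the strings in any way, but receives no other information.

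Logarithms are natural unless a base is shown, $n$ is taken to be sufficiently large, and $\sigma$ may depend on $n$.

### 2.1 Proof Tools

We use three standard facts. Hoeffding's inequality [11] states that a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $y$ or more with probability at most $\exp(-2y^2/\sum l_i^2)$. Ville's inequality states that a non-negative supermartingale $(X_t)$ ever reaches $y$ with probability at most $\mathbb E[X_0]/y$. The additive drift theorem [10] states that if a non-negative process $(X_t)$ falls by at least $\kappa$ in conditional expectation at each step before a stopping time $\tau$, then $\mathbb E[\tau]\le\mathbb E[X_0]/\kappa$.

A site influences a tournament only when everything else is nearly tied. To describe this we put $\operatorname{sgn}(0)=0$ and define

$$\chi(y)=\tfrac12\big(\operatorname{sgn}(y+1)-\operatorname{sgn}(y-1)\big).$$

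This equals $1$ for $|y|<1$, equals $1/2$ for $|y|=1$, and vanishes otherwise.

**THEOREM 1.** *Let $R=\sum_p d_p\epsilon_p$, where the $\epsilon_p$ are independent fair signs and $d_p\in\{0,1,2\}$. Suppose that some $d_p$ equals 1, or that all of them vanish. Let $v\ge\max(1,\sum_p d_p^2)$, and let $\xi$, independent of $R$, come from noise of width $\sigma$. Then*

$$\mathbb E[\chi(R+\xi)]\ge\frac{2b}{\sqrt{v+\sigma^2}},\qquad b=\frac1{240}.$$

◇

PROOF. If all the $d_p$ vanish, put $J=0$. Otherwise let $J$ be the sum of one or two terms with coefficient 1 and at most one with coefficient 2, chosen so that an even number of each kind remains. Either $\mathbb P(J=0)\ge1/4$, or $\mathbb P(J=1)=\mathbb P(J=-1)\ge1/4$. In both cases $\mathbb E[\chi(J+y)]\ge1/4$ whenever $|y|<1$.

The remainder $W=R-J+\xi$ is independent of $J$. It is distributed as $U-U'$ with $U,U'$ independent and identically distributed. Put $p_j=\mathbb P(\lfloor U\rfloor=j)$ and $h=2\sigma+\sqrt{2v}$. Chebyshev's inequality gives $\mathbb P(|R-J|\le\sqrt{2v})\ge1/2$. Using independence and then the Cauchy–Schwarz inequality,

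$$\frac14\le\mathbb P(|W|\le h)\le\sum_{|j-j'|\le h+1}p_jp_{j'}\le(2h+3)\sum_jp_j^2\le(2h+3)\,\mathbb P(|W|<1).$$

Hence $\mathbb E[\chi(R+\xi)]\ge1/(16(2h+3))$. Finally $2h+3\le4\sigma+6\sqrt v\le\sqrt{52(v+\sigma^2)}$, and $16\sqrt{52}<120$. □

In section 4.2 we need the coin-weighing theorem of Lindström [16] and of Cantor and Mills [4], which we quote.

**THEOREM 2.** *As $B\to\infty$ there are matrices $A$ with entries in $\{0,1\}$, having $B$ columns and $(2+o(1))B/\log_2B$ rows, such that $x\mapsto Ax$ is injective on $\{0,1\}^B$.* ◇

### 2.2 Balanced Paired-Crossover EA

We call our algorithm the *balanced paired-crossover EA*, or BPCEA. Let $r$ be the largest integer not exceeding $n/\log^2n$ for which $N=n+r$ is even. The indices $n+1,\dots,N$ are *control sites*. They occur in crossover masks but not in strings.

A *balanced mask* is a uniformly random $\mathbf a\in\{-1,1\}^N$ whose entries sum to zero. It can be drawn by choosing a uniformly random perfect matching of the indices and giving the two members of each pair opposite signs, using an independent fair coin for each pair.

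The algorithm keeps a string $\mathbf Y$, the *centre*, which initially is arbitrary. A generation with population size $P$ has three steps.

1. **Crossover.** Draw $P$ independent balanced masks. Each mask $\mathbf a$ crosses $\mathbf Y$ with its complement to give two complementary children $\mathbf X(\mathbf a)$ and $\mathbf X(-\mathbf a)$. Here $\mathbf X(\mathbf a)$ differs from $\mathbf Y$ at exactly the sites $i\le n$ with $a_i=1$.
2. **Selection.** Hold a tournament between each pair of children and keep the mask $\mathbf w\in\{\mathbf a,-\mathbf a\}$ of the winner.
3. **Voting.** Let $m_i$ be the mean of $w_i$ over the $P$ winners, and let $m_0$ be the mean of the $m_j$ over the control sites. For each $i\le n$, flip $Y_i$ if $m_i>m_0$.

The BPCEA runs $G=\lfloor2\log_2\log n\rfloor$ preliminary generations of sizes $P_1,\dots,P_G$ and a final generation of size $P_*$. It then returns the centre. The sizes are specified in the proof of theorem 4. We write $k_g=n2^{-g}$, so that

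$$r\le k_G\le 2n/\log^2n .$$

## 3. ONEMAX

We analyse one generation, starting from a centre with $k$ wrong sites. We carry the noise term $\xi$ along; for plain onemax it is zero.

Put $s_i=1$ if $Y_i$ is wrong, $s_i=-1$ if it is right, and $s_i=0$ at control sites. Let $u_i=1+s_i$. Since the entries of the mask sum to zero, the measured advantage of $\mathbf X(\mathbf a)$ over $\mathbf X(-\mathbf a)$ is

$$D=\sum_{i=1}^Ns_ia_i+\xi=\sum_{i=1}^Nu_ia_i+\xi .\tag{1}$$

The correct sites have $u_i=0$, so they have dropped out of the sum.

Fix a site $i\le n$ and a control site $j$. We have $\mathbb E[w_i-w_j]=\mathbb E[(a_i-a_j)\operatorname{sgn}D]$. The event $a_i\ne a_j$ has probability $N/(2(N-1))$. Conditional on it, the other $N-2$ entries form a balanced mask independent of $a_i$, and

$$D=s_ia_i+R+\xi,\qquad R=\sum_{l\ne i,j}u_la_l .$$

Averaging over $a_i$, and using the symmetry between control sites, gives

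$$s_i\,\mathbb E[m_i-m_0]=\frac N{N-1}\,\mathbb E[\chi(R+\xi)].\tag{2}$$

We call the minimum of this quantity over $i\le n$ the *bias* of the centre.

Now draw the remaining $N-2$ entries by means of a matching. Given the matching, $R=\sum_pd_p\epsilon_p$, where the pair $p=\{l,l'\}$ has $d_p=|u_l-u_{l'}|$. As the $u_l$ are non-negative,

$$\sum_pd_p^2\le\sum_lu_l^2\le4k+r.\tag{3}$$

A given second control site is matched to a site of the string with probability $(n-1)/(N-3)\ge1/2$, and then some $d_p$ equals 1. Theorem 1 therefore shows that

$$\text{bias}\ \ge\ \frac b{\sqrt{4k+r+\sigma^2}}.\tag{4}$$

It remains to control the deviations $\Delta_i=m_i-\mathbb E[m_i]$. For $\lambda\in\mathbb R^N$ let $Z=\langle\lambda,\mathbf w\rangle$. Whichever child wins, $|Z|=|\langle\lambda,\mathbf a\rangle|$. Using the matching again,

$$\mathbb E[\cosh Z]=\mathbb E\Big[\prod_{\{l,l'\}}\cosh(\lambda_l-\lambda_{l'})\Big]\le e^{|\lambda|^2},$$

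where $|\lambda|$ is the Euclidean norm. Jensen's inequality and the inequality of arithmetic and geometric means give

$$\mathbb E\big[e^{Z-\mathbb E[Z]}\big]\le\mathbb E[e^Z]\,\mathbb E[e^{-Z}]\le\big(\mathbb E[\cosh Z]\big)^2\le e^{2|\lambda|^2}.$$

The $P$ winners are independent, so the Chernoff method yields, for $y>0$,

$$\mathbb P\Big(\sum_{i=1}^N\lambda_i\Delta_i\ge y\Big)\le e^{-Py^2/(8|\lambda|^2)},\qquad \mathbb P(|\Delta_0|\ge y)\le2e^{-Pry^2/8}.\tag{5}$$

The second bound follows from the first by taking $\lambda=\pm1/r$ on the control sites and zero elsewhere.

**THEOREM 3.** *Suppose that the centre has bias at least $\gamma>0$. Let $k'$ be the number of wrong sites after a generation of size $P$. Then for every integer $1\le\ell\le n$*

$$\mathbb P(k'\ge\ell)\le2e^{-rP\gamma^2/32}+\Big(\frac{en}\ell\,e^{-P\gamma^2/32}\Big)^{\ell},\tag{6}$$

*and*

$$\mathbb E[k']\le3n\exp\!\big(-(1-2/\sqrt r)^2P\gamma^2/2\big).\tag{7}$$

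◇

PROOF. Site $i$ can be wrong after the vote only if $s_i(m_i-m_0)\le0$. This implies

$$-s_i\Delta_i\ge\gamma-|\Delta_0| .$$

By (5), the first term of (6) bounds the probability that $|\Delta_0|\ge\gamma/2$. If $|\Delta_0|<\gamma/2$ and $k'\ge\ell$, then some set $S$ of $\ell$ sites satisfies $-\sum_{i\in S}s_i\Delta_i\ge\ell\gamma/2$. For each $S$ this has probability at most $e^{-\ell P\gamma^2/32}$, again by (5). There are at most $(en/\ell)^\ell$ such sets, which proves (6).

For (7), the event $|\Delta_0|\ge2\gamma/\sqrt r$ has probability at most $2e^{-P\gamma^2/2}$. By Hoeffding's inequality, the event $-s_i\Delta_i\ge(1-2/\sqrt r)\gamma$ has probability at most $\exp(-(1-2/\sqrt r)^2P\gamma^2/2)$. We add these bounds and sum over the sites. □

Without noise, (4) and (6) show that halving $k\ge r$ costs $O(k\log(en/k))$ tournaments. These costs sum to $O(n)$. We now make this precise for every noise level.

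## 4. COPING WITH NOISE

### 4.1 BPCEA Solving Onemax with Noise

Noise enters theorem 3 only through the bias. This leads to our main theorem.

**THEOREM 4.** *Let $c\ge0$ be a constant, let $n^{-c}\le\delta\le1$, and let the noise have width $\sigma$. With suitable population sizes, the BPCEA returns a string whose expected number of wrong sites is at most $\delta$, using*

$$T=O(n+\sigma^2\log n)$$

*evaluations. In particular, it returns the optimum with probability at least $1-\delta$. If the noise is Gaussian with variance $\sigma^2$, the same holds with*

$$T\le(4\pi+o(1))\,\sigma^2\log(n/\delta)+O(n).$$

◇

PROOF. For $1\le g\le G$ put

$$\gamma_g=\frac b{\sqrt{9k_g+\sigma^2}},\qquad P_g=\Big\lceil\frac{96g}{\gamma_g^2}\Big\rceil=O\big(g(n2^{-g}+\sigma^2)\big).\tag{8}$$

Suppose that generation $g$ starts with at most $k_{g-1}=2k_g$ wrong sites, as is certainly true for $g=1$. Since $r\le k_g$, equation (4) shows that the bias is at least $\gamma_g$. We apply (6) with $\ell=\lceil k_g\rceil\ge r$. Here $en/\ell\le e^{2g}$ and $P_g\gamma_g^2/32\ge3g$. The generation thus leaves more than $k_g$ wrong sites with probability at most

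$$2e^{-3r}+e^{-g\ell}\le3e^{-r}.$$

Hence, except with probability $3Ge^{-r}$, the final generation starts with at most $k_G$ wrong sites. The preliminary generations cost $O(n+\sigma^2G^2)$ evaluations, and $G^2=o(\log n)$.

Let $\gamma_*$ be a lower bound on the bias of every centre with at most $k_G$ wrong sites, and put

$$P_*=\left\lceil\frac{2\log(6n/\delta)}{(1-2/\sqrt r)^2\,\gamma_*^2}\right\rceil .$$

By (7), the expected number of wrong sites in the output is at most

$$\delta/2+3Gne^{-r}=(1/2+o(1))\,\delta.\tag{9}$$

By (4) we may always take $\gamma_*=b/\sqrt{5k_G+\sigma^2}$. Then

$$P_*=O(n/\log n+\sigma^2\log n),\tag{10}$$

which proves the first claim. It also proves the second when $\sigma^2<n/\log n$.

Suppose now that the noise is Gaussian and $\sigma^2\ge n/\log n$. The density of $\xi\sim\mathcal N(0,2\sigma^2)$ satisfies $f(y)\ge(1-y^2/(4\sigma^2))/(2\sqrt\pi\,\sigma)$. We have $\mathbb E[R]=0$ and, by (3), $\mathbb E[R^2]\le5k_G=o(\sigma^2)$. Therefore

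$$\mathbb E[\chi(R+\xi)]=\int_{-1}^1\mathbb E[f(y-R)]\,dy\ge\frac1{\sqrt\pi\,\sigma}\Big(1-\frac{1+5k_G}{4\sigma^2}\Big).$$

By (2) we may take the right-hand side as $\gamma_*$. This gives $P_*=(2\pi+o(1))\sigma^2\log(n/\delta)$, and each tournament uses two evaluations. □

In [18] it was suggested that a random function should behave like noise for an algorithm that rarely revisits a point. Friedrich et al. [8] used this idea to show that the compact genetic algorithm gets a fraction $1-\varepsilon$ of the bits right on such a landscape. For the BPCEA the same idea gives every bit of $\mathbf X^*$, although $\mathbf X^*$ need not maximise the perturbed function.

**THEOREM 5.** *Suppose that each string has its own fixed noise value, and that these values are independent and identically distributed with width $\sigma\le2^{n/5}$. Then theorem 4 remains true when expectations and probabilities include the choice of these values.* ◇

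PROOF. Couple the run to a run with fresh noise, so that the two agree until some string is evaluated twice. The two children of a mask are distinct. Whatever happened before the mask was drawn, each child equals any given string with probability at most $2^r/\binom N{N/2}\le(N+1)2^{-n}$. A repetition therefore has probability at most $T^2(N+1)2^{-n}\le2^{-n/5+o(n)}$. This adds $o(\delta)$ to (9). □

### 4.2 Weak Noise

The constant in the linear term of theorem 4 is large. It can be made optimal by replacing the first few generations with a different initialisation. We combine the matrix of theorem 2 with a Hadamard matrix, a device used for noisy numerical measurements in [15], and read off the measurements by binary search on a randomly shifted grid.

**THEOREM 6.** *Let the noise have variance at most $\sigma^2=o(n/\log n)$. For every constant $\varepsilon>0$ there is a tournament algorithm that returns the optimum with probability at least $1-\varepsilon$ after at most $(1+\varepsilon)n$ tournaments.* ◇

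PROOF. Let $B=4^{g_0}$ be a large constant. First solve $\lceil n^{2/3}\rceil$ sites by theorem 4, holding the others fixed. This costs $o(n)$ tournaments and succeeds with probability $1-o(1)$; we condition on success. Then draw $\mathbf Y$ uniformly on the remaining sites, so that their signs $s_i$ are independent and fair.

Let $x$ be a vector over these sites with entries in $\{-1,0,1\}$, and let $\theta$ be an integer with $|\theta|\le n^{2/3}$. One tournament reveals the sign of

$$\langle x,s\rangle-\theta+\xi .\tag{11}$$

To arrange this, flip $\mathbf Y$ where $x_i=1$ in the first string and where $x_i=-1$ in the second, and create the offset $\theta$ on the solved sites.

Let $L$ be the power of two with $n/(2B^2)<L\le n/B^2$. Let $H$ be an $L\times L$ Hadamard matrix, so that $H/\sqrt L$ is orthogonal. Divide the unsolved sites into segments of $L$ blocks of $B$ sites, leaving fewer than $n/B$ sites over.

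Fix a segment and a row of the matrix $A$ of theorem 2. Let $y\in\mathbb Z^L$ list the inner products of this row with the blocks of $s$, and put $V=Hy/\sqrt L$. Each $\sqrt L\,V_j$ has the form $\langle x,s\rangle$ with at most $LB$ non-zero terms. Hence

$$\mathbb P(|V_j|\ge t)\le2e^{-t^2/(2B)}.\tag{12}$$

Put $C=\sqrt B\log B$ and $h=1/\log B$, and let $\bar V_j$ be $V_j$ clipped to $[-C,C]$. For each $j$ take a grid of spacing $h$ with an independent uniform shift. Locate the cell containing $\bar V_j$ by binary search over the grid points in $[-C,C]$. Each step uses (11), with $\theta$ the nearest integer to $\sqrt L$ times the grid point. Let $\hat V_j$ be the midpoint of the cell found.

A search takes $\frac12\log_2B+O(\log\log B)$ tournaments. The distance from $V_j$ to the full grid is uniform on $[0,h/2]$, while $(1+|\xi|)/\sqrt L\to0$ in probability. Thus a search finds the wrong cell with probability $o(1)$ as $n\to\infty$, and such a mistake changes $\hat V_j$ by at most $2C+h$.

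We can therefore write $\hat V=V+\zeta+\zeta'$. Here $\zeta_j$ is the midpoint of the correct cell minus $\bar V_j$, and given $s$ these variables are independent and uniform on $[-h/2,h/2]$. The term $\zeta'_j$ accounts for clipping and for mistaken searches. Integrating (12) gives $\mathbb E[(V_j-\bar V_j)^2]\le4Be^{-C^2/(2B)}$. For large $B$, and then large $n$, it follows that

$$\mathbb E[\zeta_j'^2]\le8Be^{-\log^2(B)/2}+o(1)\le B^{-3}.$$

We estimate $y$ by rounding $H^{\mathsf T}\hat V/\sqrt L$. By Hoeffding's inequality, an entry of $H^{\mathsf T}\zeta/\sqrt L$ has modulus at least $1/4$ with probability at most $2e^{-1/(8h^2)}\le B^{-3}$. By orthogonality and Markov's inequality, the expected fraction of such entries in $H^{\mathsf T}\zeta'/\sqrt L$ is at most $16B^{-3}$. The expected fraction of wrongly estimated entries of $y$ is thus at most $17B^{-3}$.

We do this for every segment and every row of $A$. Since $A$ is also injective on $\{-1,1\}^B$, a block is decoded exactly when all of its at most $B$ inner products are right. Counting the left-over sites as wrong, the resulting string has at most $2n/B$ wrong sites in expectation. With probability at least $1-2/\sqrt B$ it has at most $n/\sqrt B=k_{g_0}$ of them. By theorem 2 the searches use at most

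$$\frac nB\cdot\frac{(2+o_B(1))B}{\log_2B}\cdot\Big(\frac12+o_B(1)\Big)\log_2B=(1+o_B(1))\,n$$

tournaments, where $o_B(1)\to0$ as $B\to\infty$.

Finally we use this string as the centre and run the BPCEA from generation $g_0+1$, with $\delta=1/n$. By (8) and (10) this costs $O(ng_02^{-g_0})+o(n)$ tournaments. Choosing $B$ large enough completes the proof. □

### 4.3 Lower Bounds

The lower bounds below allow algorithms to be fully adaptive. The first uses the standard counting and Fano arguments, and it gives an algorithm credit for merely evaluating the optimum.

**THEOREM 7.** *Suppose that, for every $\mathbf X^*$, an algorithm using at most $T$ evaluations evaluates or returns $\mathbf X^*$ with probability at least $1/2$.*

1. *If it is a tournament algorithm, then $T\ge2n-6$.*
2. *If the noise is Gaussian with variance $\sigma^2$, where $0<\sigma\le2^{\sqrt n}$, then $T\ge(\frac12-o(1))\sigma^2\log n$, even if the algorithm sees the fitness values.*

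◇

PROOF. In each part we draw $\mathbf X^*$ at random. By averaging we may then assume that the algorithm is deterministic.

For the first part let $\mathbf X^*$ be uniform. The decision tree is binary and has depth at most $T/2$, so at most $3\cdot2^{T/2}$ strings occur in it as competitors or outputs. Thus $3\cdot2^{T/2-n}\ge1/2$, which gives the claim.

For the second part take $k=\lfloor\sqrt n\rfloor$ disjoint blocks of $k$ sites. Let $\mathbf X^*$ consist of ones, except for one zero at an independent uniform position $S_j$ in each block $j$. Let $\mathcal O$ be the sequence of observations.

Given the other positions $S_{-j}$ and the earlier observations, the true fitness of the next string is a known number plus or minus one. Its evaluation therefore carries information at most $\frac12\log(1+\sigma^{-2})\le1/(2\sigma^2)$ about $S_j$. By the chain rule and the independence of the positions,

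$$I(S;\mathcal O)\le\sum_{j=1}^kI(S_j;\mathcal O\mid S_{-j})\le\frac{kT}{2\sigma^2}.$$

On the other hand, $\mathcal O$ determines a list of at most $T+1$ strings which contains $\mathbf X^*$ with probability at least $1/2$. Fano's inequality for lists gives

$$I(S;\mathcal O)\ge\tfrac12k\log k-\log(2T+2).$$

We may assume that $T\le\sigma^2\log n$, so that the last term is $O(k)$. Hence $T\ge\sigma^2(\log k-O(1))$. □

For the leading constant under strong noise we look at a single site. The bound on Fisher information used below is the one behind the factor $\pi/2$ in [13].

**THEOREM 8.** *Let the noise be Gaussian with variance $\sigma^2\to\infty$, and let $0<\delta\le1$. Suppose that, for every $\mathbf X^*$, an algorithm using at most $T$ evaluations returns a string whose expected number of wrong sites is at most $\delta$. Then $T\ge(8-o(1))\sigma^2\log(n/\delta)$. If it is a tournament algorithm, then*

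$$T\ge(4\pi-o(1))\,\sigma^2\log(n/\delta).$$

◇

PROOF. Take $\mathbf X^*$ uniform. By averaging, we can fix a site $i$, the other bits of $\mathbf X^*$ and the algorithm's random choices so that the fair bit $X_i^*$ is guessed wrongly with probability at most $\delta/n$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

After subtracting a known number and multiplying by a known sign, each evaluation is an independent sample of $\mathcal N(X_i^*-\frac12,\sigma^2)$. The best guess from $T$ such samples errs with probability $\Phi(-\sqrt T/(2\sigma))$. Since $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$, the first bound follows.

Now consider $Q=\lfloor T/2\rfloor$ tournaments with outcomes $\omega_t=\pm1$. Under the two values of $X_i^*$, outcome $\omega_t$ has conditional probability $\Phi(\omega_t(y_t\pm h_t))$. Here $y_t$ and $h_t$ are determined by the earlier outcomes, and $|h_t|\le h=1/(\sqrt2\,\sigma)$. Let $p_\pm$ be the two laws of the sequence of outcomes, and let $p_0$ be the law with conditional probabilities $\Phi(\omega_ty_t)$.

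Put $\psi=\log\Phi$. The function $\psi''$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous. As $h\to0$, Taylor's theorem gives, uniformly over outcomes,

$$\log\frac{p_0}{p_\pm}=\mp\sum_th_t\,\omega_t\psi'(\omega_ty_t)-\frac12\sum_th_t^2\,\psi''(\omega_ty_t)+o(Qh^2).$$

Under $p_0$, given the past, $\omega_t\psi'(\omega_ty_t)$ has mean zero. Its variance and the mean of $-\psi''(\omega_ty_t)$ both equal

$$\frac{\phi(y_t)^2}{\Phi(y_t)\Phi(-y_t)}\le\frac2\pi .$$

To see the inequality, compare the Gaussian measure of a square with that of its circumscribed disc. This gives $(2\Phi(y)-1)^2\le1-e^{-y^2}$, which is $4\Phi(y)\Phi(-y)\ge2\pi\phi(y)^2$.

The first sum in the expansion is a martingale, so its expected modulus is at most $h\sqrt{2Q/\pi}$. By Jensen's inequality,

$$\frac\delta n\ge\frac12\sum_\omega\min(p_+,p_-)\ge\frac12\exp\Big(-h\sqrt{2Q/\pi}-(1+o(1))\frac{Qh^2}\pi\Big).$$

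Since $\log(n/\delta)\to\infty$, this forces $Qh^2\ge(\pi-o(1))\log(n/\delta)$. Thus $Q\ge(2\pi-o(1))\sigma^2\log(n/\delta)$. □

### 4.4 The Unmodified PCEA

We end by returning to the PCEA of [18]. It starts from $P$ uniformly random strings. Each member of the next population is obtained independently, by choosing two distinct parents uniformly and holding a tournament between their two complementary children under uniform crossover. We take the optimum to be the all-ones string.

The analysis in [18] bounds the Hamming distance between the parents by $n$. We use the fact that selection becomes stronger as this distance shrinks.

**THEOREM 9.** *Let the noise have width $\sigma$, and let $P\ge c\sqrt{n+\sigma^2}\,\log n$ for a constant $c>600$. Conditional on an event of probability at least $1-n^{1-c/600}$, the expected number of generations until the population of the PCEA contains the optimum is $O(\sqrt n+\sigma\log n)$.* ◇

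PROOF. Suppose that the parents differ at $d$ sites, including site $i$. The child with a one at site $i$ has advantage $1+R+\xi$, where $R$ is a sum of $d-1$ fair signs. By symmetry and theorem 1, it wins with probability

$$\frac12+\frac12\mathbb E[\chi(R+\xi)]\ge\frac12+\frac b{\sqrt{d+\sigma^2}}.\tag{13}$$

We first exclude fixation, using a classical exponential supermartingale. Let $q$ be the fraction of zeros at a given site and put $\varepsilon=2b/\sqrt{n+\sigma^2}$. By (13), each new member has a zero there with probability at most $\bar q=q-\varepsilon q(1-q)$. Using $e^x\le1+x+(e-2)x^2$ for $|x|\le1$, and $\bar q(1-\bar q)\le(1+\varepsilon)q(1-q)$, we get

$$\log(1-\bar q+\bar qe^{\varepsilon})\le\varepsilon\bar q+(e-2)\varepsilon^2\bar q(1-\bar q)\le\varepsilon q .$$

So $e^{\varepsilon Pq}$ is a supermartingale, and its initial mean is at most $e^{\varepsilon P/2+\varepsilon^2P/8}$. By Ville's inequality, $q$ ever exceeds $3/4$ with probability at most $e^{-\varepsilon P/5}\le n^{-c/600}$. The event $\mathcal E$ that this happens at no site has probability at least $1-n^{1-c/600}$.

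Let $Z^\alpha$ be the number of zeros of member $\alpha$, and let $z$ and $M$ be the population means of $Z^\alpha$ and $(Z^\alpha)^2$. Let $\tau$ be the first generation in which $z<1$ or some site has $q>3/4$. Before $\tau$, the distance $d$ between random parents satisfies $\mathbb E[d]\ge z/2$. Since $d\le Z^\alpha+Z^\beta$, we also have $\mathbb E[d]\le2z$ and $\mathbb E[d^2]\le4M$.

We now use (13), followed by Jensen's inequality for the size-biased distribution of $d$. With primes denoting the next generation,

$$z-\mathbb E[z']\ge b\,\mathbb E\Big[\frac d{\sqrt{d+\sigma^2}}\Big]\ge\frac{b\,\mathbb E[d]}{\sqrt{\mathbb E[d^2]/\mathbb E[d]+\sigma^2}}\ge\frac{bz/2}{\sqrt{8M/z+\sigma^2}}.\tag{14}$$

The child with fewer zeros wins with probability at least $1/2$, and distinct parents satisfy $\mathbb E[Z^\alpha Z^\beta]\le z^2$. Hence, as $z\ge1$,

$$\mathbb E[M']\le\mathbb E\Big[\Big(\frac{Z^\alpha+Z^\beta}2\Big)^2+\frac d4\Big]\le\frac{M+z^2+z}2\le\frac M2+z^2.\tag{15}$$

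Put $\kappa=b/24$ and consider the potential

$$\Psi=f(z)+\kappa\log(1+M),\qquad f(z)=\sqrt z+\sigma\log(1+z).$$

Both terms are increasing and concave, and $f'(z)\ge(\sqrt z+\sigma)/(2z)$ for $z\ge1$.

If $M\le4z^2$, the right-hand side of (14) is at least $bz/(12(\sqrt z+\sigma))$, so $f(z)$ falls by at least $\kappa$ in expectation. Also $\mathbb E[M']\le3M/2$ by (15), so the second term rises by less than $\kappa/2$.

If $M>4z^2$, then $M>4$ and (15) gives $1+\mathbb E[M']\le\frac45(1+M)$. The second term falls by at least $\kappa/5$ in expectation, and the first does not rise.

The drift is therefore at least $\kappa/5$ in both cases, and $\mathbb E[\tau]=O(\sqrt n+\sigma\log n)$. On $\mathcal E$ we have $z<1$ at time $\tau$, so some member is optimal. Since $\mathbb P(\mathcal E)\ge1/2$, conditioning on $\mathcal E$ at most doubles the expectation. □

With the population size $c\sqrt n\log n$ of [18] and a large enough $c$, this gives $O(n\log n)$ evaluations for every $\sigma\le\sqrt n/\log n$.

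## 5. CONCLUSION

For Gaussian noise with $\sigma\le2^{\sqrt n}$, tournament algorithms need $\Theta(n+\sigma^2\log n)$ evaluations to solve onemax, and a simple EA attains this order. The mechanism is equation (1). A balanced mask cancels the sites that are already correct, so each generation makes the next one more sensitive. Below $\sigma^2=n/\log n$ the cost is set by the $n$ bits that have to be learned. Above it, the cost is set by the need to resolve each bit against the noise.

Three questions remain open. We have proved the constant $4\pi$ optimal when performance is measured by the expected number of wrong bits. If one asks only for a constant probability of success, our bounds in that regime match in order but not in their constants. We also do not know the optimal constant in the window $\sigma^2=\Theta(n/\log n)$. Finally, theorem 9 gives only the upper half of the conjectured $\Theta(\sqrt n)$ generations for the PCEA.
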